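# A Short Proof of the Approximation Rate for Localized Shallow Networks on Additive Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Wang showed that localized shallow networks of size $N$ approximate sums of $d_0$-variate Besov functions of smoothness $s$ at the rate $N^{-s/d_0}$. We give a short, self-contained proof for the full range of parameters. One integration by parts expresses the derivatives of a mollified function through its finite differences. Taylor's formula then gives local polynomials whose errors have a common pointwise majorant, and a convex combination of these polynomials is the network. No extension theorem, $K$-functional, Sobolev space or dual basis is needed. The argument also proves the direct estimate on bounded Lipschitz domains, with constants given by closed formulas.

**Keywords:** shallow neural networks; Besov spaces; Whitney inequality; Jackson inequality; effective dimension

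**MSC:** 41A25; 41A63; 46E35; 68T07

## 1. Introduction

A function of $d$ variables with Besov smoothness $s$ can be approximated with $N$ parameters at the rate $N^{-s/d}$. If it is a sum of functions of $d_0$ coordinates each, the exponent improves to $s/d_0$. The principal result of Chen and Wang [1] (Thm 6) establishes this for a localized class of shallow networks. Its analytic content lies in their direct estimate [1] (Thm 5), which is applied to each summand.

Their proof of the direct estimate uses an extension operator [2], Marsden's identity and the stability of the de Boor–Fix functionals [3], the Bramble–Hilbert lemma [4], and the equivalence of the $K$-functional with the modulus of smoothness [5].

The classical alternative starts from Whitney's inequality for local polynomial approximation [6,7]. It sums the local errors by means of an averaged modulus and joins the pieces with a spline quasi-interpolant [8,9]. The difficulty then sits in Whitney's inequality. For $p\ge1$, that inequality is commonly derived from the same $K$-functional theorem; see [3,5], and [10] for a detailed treatment on boxes. The simplified proof of Dai and Prymak [11] for general domains takes the case of a box from [12].

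This paper proves both theorems of [1] without assuming any of these results. Theorem 1 is the direct estimate on Lipschitz domains, and Theorem 2 is the additive estimate. The analytic tools are integration by parts, Taylor's formula for smooth functions, and Minkowski's inequality.

### The Locus of Simplification: One Identity and One Majorant

Regard the difference $\sum_{k=0}^r(-1)^k\binom rk f(y+kt)$ as a function of both $y$ and $t$. In one variable, the operator $k^{-1}\partial_t-\partial_y$ annihilates the term with index $k$. The product of these operators over $k=1,\dots,r$ therefore leaves only $(-1)^rf^{(r)}(y)$. In weak form this works in every dimension, in every direction and with every smooth kernel (Lemma 2).

The resulting local error bounds are pointwise, and their majorant does not depend on the cell. The table shows what this replaces.

| Task | In [1] | Here |
|---|---|---|
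| Treating the boundary | Extension theorem | Translating a bump function inward |
| Passing from differences to derivatives | $K$-functional theorem | One integration by parts |
| Finding local polynomials | Bramble–Hilbert lemma | Taylor's formula |
| Joining the polynomials | Stable dual functionals, summation over cells | A convex combination |

Several ingredients are borrowed.

- Smoothing by averaging a difference over its step is the classical Steklov construction [3,5]. Reaching the boundary from the interior with one difference is also the key step of [11] (Lemma 2.2).
- The closest analytic precedent known to us is the comparison of local means and oscillations with ball means of differences in [13] (Ch. 3). It uses kernels specially built from a double sum of dilates.
- Removing terms one at a time by differentiation is an old device for functional equations [14,15] and for sums of ridge functions [16]. It is combined with integration by parts in [17], for condition number estimates.
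- Joining local polynomials by a partition of unity is standard [18,19], as is writing polynomials as sums of ridge powers [20].

Our contribution is to use the elimination device to prove a pointwise Whitney inequality directly on the domain, a use we have not seen elsewhere, and to reduce the theorems of [1] to it.

Section 2 fixes the setting, Section 3 contains the whole proof, and Section 4 compares the statements with those of [1].

## 2. Preliminaries

We write $B(a,\tau)$ for the closed Euclidean ball in $\mathbb R^m$, $\partial_u=u\cdot\nabla$ for the directional derivative, and $\mathbb P_{r-1}$ for the polynomials of total degree less than $r$. The class $\mathcal N_n(\sigma;m)$ consists of the functions $\sum_{i=1}^n a_i\sigma(w_i\cdot x+\theta_i)$ on $\mathbb R^m$. Of the hypotheses on $\sigma$ in [1], we need only $(A_4)$.

**Assumption 1** (Localization generator). There are integers $r_\sigma,\nu_0\ge1$ and $W\ge r_\sigma+1$, and a function $\Lambda\in\mathcal N_{\nu_0}(\sigma;1)$, such that
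$$\operatorname{supp}\Lambda\subset[0,W],\qquad 0\le\Lambda\le1,\qquad \sum_{j\in\mathbb Z}\Lambda(\cdot-j)=1,$$
and every univariate polynomial of degree at most $r_\sigma$ has the form $\sum_jc_j\Lambda(\cdot-j)$.

This assumption is in force throughout, and $r:=r_\sigma+1$.

**Definition 1** (Localized shallow class). The class $\mathcal N^b_N(\sigma;m)$ consists of the functions
$$\sum_{j=1}^M g_j(x)\prod_{l=1}^m\psi_{j,l}(x_l),\qquad g_j\in\mathcal N_{\nu'}(\sigma;m),\quad \psi_{j,l}\in\mathcal N_{\nu''}(\sigma;1),\quad M(\nu'+m\nu'')\le N.$$
We allow real $N$. The distance from $f$ to this class in $L^p(\Omega)$ is $E_N^b(f)_{L^p(\Omega)}$.

Put $b_k=(-1)^k\binom rk$ and
$$\delta_tf(x)=\sum_{k=0}^rb_kf(x+kt)=(-1)^r\Delta_t^rf(x).$$
Let $\delta^\Omega_tf(x)$ equal $\delta_tf(x)$ if $x,x+t,\dots,x+rt$ all lie in $\Omega$, and zero otherwise. The modulus of smoothness is
$$\omega_r(f,\tau)_p=\sup_{|t|\le\tau}\|\delta_t^\Omega f\|_{L^p(\mathbb R^m)}.$$
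Moduli of other orders are defined likewise. We always take real-valued Borel representatives of functions.

**Definition 2** (Besov and additive classes). Let $1\le p\le\infty$, $0<q\le\infty$ and $0<s<r$. Fix any integer $\rho$ with $s<\rho\le r$. The space $B^s_{p,q}(\Omega)$ consists of the $f\in L^p(\Omega)$ for which
$$|f|_{B^s_{p,q}(\Omega)}=\big\|\tau^{-s}\omega_\rho(f,\tau)_p\big\|_{L^q((0,1),\,d\tau/\tau)}<\infty .$$
For a bounded open box $\Omega=\prod_{i=1}^d\Omega_i$ and $T\subset\{1,\dots,d\}$, put $\Omega_T=\prod_{i\in T}\Omega_i$ and $x_T=(x_i)_{i\in T}$. The class $\mathcal S^s_{d_0}(\Omega)$ consists of the sums $f(x)=\sum_{|T|=d_0}g_T(x_T)$ with $g_T\in B^s_{p,q}(\Omega_T)$. Its seminorm is the infimum of $\sum_T|g_T|_{B^s_{p,q}(\Omega_T)}$ over all such representations.

The Besov seminorm enters only through the bound
$$\omega_r(f,\tau)_p\le 2^r(e\tau)^s\,|f|_{B^s_{p,q}(\Omega)},\qquad 0<\tau\le 1/e. \tag{1}$$
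Indeed, $\Delta^r_t=\Delta_t^{r-\rho}\Delta_t^\rho$ gives $\omega_r\le2^r\omega_\rho$. The interval $(\tau,e\tau)$ has logarithmic measure one, and on it the function defining the seminorm is at least $(e\tau)^{-s}\omega_\rho(f,\tau)_p$.

The boundary enters only through the interior cone condition: there are $\lambda,\tau_0>0$ such that each $a\in\Omega$ has a vector $v$ with
$$|v|\le\lambda,\qquad B(a+\tau v,\tau)\subset\Omega\quad(0<\tau\le\tau_0). \tag{2}$$
For a box, take $v=(\pm1,\dots,\pm1)$, with each sign pointing to the farther face. Then $\lambda=\sqrt m$, and $\tau_0$ may be one fifth of the shortest side.

A bounded Lipschitz domain also satisfies (2). Where $\Omega$ is the region above an $L$-Lipschitz graph, take $v$ vertical of length $L+1$. Away from the boundary, take $v=0$. A finite cover of the boundary gives a uniform $\tau_0$.

Finally, fix a smooth function $\varphi$ supported in $B(0,1)$ with $\int\varphi=1$. Let $\beta\ge1$ bound $|\partial_u^j\varphi|$ for $0\le j\le r$ and $|u|\le1$, so that $\beta$ depends only on $m$ and $r$. Set
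$$R=(r+2)(r\lambda+1),\qquad V=|B(0,R)|,\qquad \mu_m=\binom{m+r-1}{m}(W+1)\nu_0 .$$

## 3. The Constructive Argument: Elimination, the Direct Estimate, and the Additive Rate

Lemma 1 places polynomials in the network class. Lemmas 2 and 3 produce the local polynomials, and the two theorems assemble them.

**Lemma 1** (Polynomials as networks). *On a bounded set $\Omega\subset\mathbb R^m$, every $P\in\mathbb P_{r-1}$ agrees with a member of $\mathcal N_{\mu_m}(\sigma;m)$.*

**Proof of Lemma 1.** The span of the powers $(w\cdot x)^k$, with $w\in\mathbb R^m$ and $0\le k<r$, is finite-dimensional and hence closed. It therefore contains the derivatives $\partial_w^\alpha(w\cdot x)^k=k!\,x^\alpha$ for $|\alpha|=k$. So $\binom{m+r-1}{m}$ of these powers form a basis of $\mathbb P_{r-1}$.

Rescale their vectors $w$ so that $|w\cdot x|<1$ on $\Omega$. By Assumption 1, each basis element equals $\sum_{j=-W}^0c_j\Lambda(w\cdot x-j)$ on $\Omega$, which takes $(W+1)\nu_0$ units. $\square$

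**Lemma 2** (Elimination identity). *Let $f\in L^1(\mathbb R^m)$, $K\in C_c^\infty(\mathbb R^m)$ and $g(x)=\int f(x+y)K(y)\,dy$. Then, for all $x,u\in\mathbb R^m$,*
$$\partial_u^rg(x)=\iint\delta_tf(x+y)\;L_u\big[K(y)\varphi(t)\big]\,dy\,dt,\qquad L_u:=\prod_{k=1}^r\Big(\frac1k\,u\cdot\nabla_t-u\cdot\nabla_y\Big). \tag{3}$$

**Proof of Lemma 2.** Expand $\delta_tf(x+y)$. For $k\ge1$, the function $(y,t)\mapsto f(x+y+kt)$ is constant in the direction $(-u,u/k)$. Since the factors of $L_u$ commute, $L_u[K\varphi]$ is the derivative of a test function in that direction. Hence this term integrates to zero.

In the term $k=0$, integrate first in $t$. Every part of $L_u[K\varphi]$ that contains a $t$-derivative disappears. What remains is $\int f(x+y)(-\partial_u)^rK(y)\,dy=\partial_u^rg(x)$. $\square$

**Lemma 3** (Pointwise local estimate). *Let the open set $\Omega\subset\mathbb R^m$ satisfy (2), let $f\in L^1(\Omega)$, and let $0<h\le\tau_0/(r(r+2))$. Define*
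$$D(x)=\int_{|t|\le R}|\delta^\Omega_{ht}f(x)|\,dt,\qquad H(x)=D(x)+\int_{|y|\le R}D(x+hy)\,dy .$$
*Then for each $a\in\Omega$ there is $P\in\mathbb P_{r-1}$ with $|f-P|\le6\beta^2H$ on $\Omega\cap B(a,h)$.*

**Proof of Lemma 3.** After a translation and a dilation, we may assume $a=0$, $h=1$ and $\tau_0\ge r(r+2)$. Take $v$ from (2) and put $w=(r+2)v$. Then
$$B\big(kw,\,k(r+2)\big)\subset\Omega,\qquad 1\le k\le r. \tag{4}$$
Set $f=0$ outside $\Omega$, and define the smooth function
$$g(x)=-\sum_{k=1}^rb_k\int f(x+kt)\,\varphi(t-w)\,dt=\int f(x+y)K(y)\,dy,$$
where $K(y)=-\sum_{k=1}^rb_kk^{-m}\varphi(y/k-w)$. The kernel $K$ is supported in $\bigcup_{k=1}^rB(kw,k)\subset B(0,R-2)$. Let $P$ be the Taylor polynomial of $g$ at $0$ of degree $r-1$, and fix $x\in\Omega\cap B(0,1)$.

We first estimate $f-g$. If $|t-w|\le1$, then $|t|\le R$, and $x+t,\dots,x+rt\in\Omega$ by (4). Therefore
$$|f(x)-g(x)|=\Big|\int\delta_tf(x)\,\varphi(t-w)\,dt\Big|\le\beta D(x). \tag{5}$$

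We next estimate $g-P$. By Taylor's formula, $g(x)-P(x)=\partial_u^rg(z)/r!$ with $u=x$ and some $z\in B(0,1)$. We evaluate this derivative by (3). If $y\in B(kw,k)$, $|t|\le1$ and $0\le l\le r$, then
$$|z+y+lt-kw|\le1+k+r\le k(r+2).$$
By (4), we thus have $\delta_tf(z+y)=\delta_t^\Omega f(z+y)$ on the support of $K(y)\varphi(t)$.

Also $|\partial_u^jK|\le2^r\beta$ for $0\le j\le r$, and $\prod_{k=1}^r(1+1/k)=r+1$. Hence
$$\big|L_u[K\varphi]\big|\le(r+1)2^r\beta^2\le6\,r!\,\beta^2 .$$
Since $|z-x|\le2$, we obtain
$$|g(x)-P(x)|\le6\beta^2\int_{|y|\le R-2}D(z+y)\,dy\le6\beta^2\int_{|y|\le R}D(x+y)\,dy. \tag{6}$$
Adding (5) and (6) proves the lemma. $\square$

The majorant $H$ does not depend on $a$, so the bound survives convex combinations of the local polynomials.

**Theorem 1** (Direct estimate on Lipschitz domains). *Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain, contained in an axis-parallel cube of side $\ell$. Put*
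$$C_1=6\beta^2V(1+V),\qquad C_2=2RW\ell\sqrt m\,(\mu_m+m\nu_0)^{1/m}.$$
*There is $N_0=N_0(r,W,\nu_0,m,\lambda,\tau_0,\ell)$ with the following property. For all $N\ge N_0$, $1\le p\le\infty$ and $f\in L^p(\Omega)$, some $S\in\mathcal N_N^b(\sigma;m)$ with $\nu'=\mu_m$ and $\nu''=\nu_0$ satisfies*
$$\|f-S\|_{L^p(\Omega)}\le C_1\,\omega_r\big(f,C_2N^{-1/m}\big)_p. \tag{7}$$
*If $f\in B^s_{p,q}(\Omega)$ with $0<s<r_\sigma+1$ and $0<q\le\infty$, then*
$$E_N^b(f)_{L^p(\Omega)}\le\|f-S\|_{L^p(\Omega)}\le C\,N^{-s/m}|f|_{B^s_{p,q}(\Omega)},\qquad C=2^rC_1(eC_2)^s. \tag{8}$$

**Proof of Theorem 1.** Put
$$M=\frac N{\mu_m+m\nu_0},\qquad \varepsilon=2\ell M^{-1/m},\qquad h=W\sqrt m\,\varepsilon ,$$
so that $Rh=C_2N^{-1/m}$. Choose $N_0$ so that $N\ge N_0$ implies
$$M^{1/m}\ge2(W+1),\qquad h\le\frac{\tau_0}{r(r+2)},\qquad Rh\le\frac1e .$$

The functions $\Phi_j(x)=\prod_{l=1}^m\Lambda(x_l/\varepsilon-j_l)$, $j\in\mathbb Z^m$, are nonnegative and sum to one. Their supports have diameter at most $h$. Let $J$ be the set of $j$ for which $\Phi_j(a_j)\ne0$ at some point $a_j\in\Omega$. Counting in each coordinate gives
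$$\#J\le(\ell/\varepsilon+W+1)^m\le M .$$

For $j\in J$, let $P_j$ be the polynomial of Lemma 3 at $a_j$. By Lemma 1, $\sum_{j\in J}P_j\Phi_j$ agrees on $\Omega$ with some $S\in\mathcal N^b_N(\sigma;m)$ of the stated widths. On $\Omega$,
$$|f-S|\le\sum_{j\in J}\Phi_j\,|f-P_j|\le6\beta^2H .$$
Two applications of Minkowski's integral inequality give
$$\|H\|_{L^p(\mathbb R^m)}\le(1+V)\|D\|_{L^p(\mathbb R^m)}\le(1+V)V\,\omega_r(f,Rh)_p .$$
This proves (7), and (8) follows from (1). $\square$

**Theorem 2** (Additive estimate; Theorem 6 of [1]). *Let $\Omega=\prod_{i=1}^d\Omega_i$ be a bounded open box. Let $1\le d_0\le d$, $1\le p\le\infty$, $0<q\le\infty$ and $0<s<r_\sigma+1$. Then, for every $f\in\mathcal S^s_{d_0}(\Omega)$ and every $N\ge\kappa\binom d{d_0}N_0$,*
$$E_N^b(f)_{L^p(\Omega)}\le\Gamma\,C\,\Big[\kappa\binom d{d_0}\Big]^{s/d_0}N^{-s/d_0}\,|f|_{\mathcal S^s_{d_0}(\Omega)}, \tag{9}$$
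*where*
$$\kappa=\frac{\mu_{d_0}+d\nu_0}{\mu_{d_0}+d_0\nu_0},\qquad\Gamma=\max_{|T|=d_0}\prod_{i\notin T}|\Omega_i|^{1/p}.$$
*Here $C$ and $N_0$ are those of Theorem 1 with $m=d_0$, $\lambda=\sqrt{d_0}$, $\ell=\max_i|\Omega_i|$ and $\tau_0=\frac15\min_i|\Omega_i|$.*

**Proof of Theorem 2.** Write $f=\sum_Tg_T(x_T)$ and put $n=N/\big(\kappa\binom d{d_0}\big)$. Theorem 1 with budget $n$ gives an approximant $S_T$ of each $g_T$, with at most $n/(\mu_{d_0}+d_0\nu_0)$ terms.

View each term as a function of $d$ variables, by padding the weights with zeros and inserting the factor $1$ for each coordinate outside $T$. This factor is the single unit $\sigma(\theta)^{-1}\sigma(0\cdot x_l+\theta)$, for any $\theta$ with $\sigma(\theta)\ne0$. Each term now costs $\mu_{d_0}+d\nu_0$. Hence $S(x)=\sum_TS_T(x_T)$ has size at most $\binom d{d_0}\kappa n=N$.

Integrating out the unused coordinates and applying (8), we get
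$$\|f-S\|_{L^p(\Omega)}\le\Gamma\sum_T\|g_T-S_T\|_{L^p(\Omega_T)}\le\Gamma\,C\,n^{-s/d_0}\sum_T|g_T|_{B^s_{p,q}(\Omega_T)} .$$
Taking the infimum over the representations of $f$ gives (9). $\square$

## 4. Scope of the Result: Parameters, Constants, and the Form of the Network

The following remarks are not used in the proof.

**Remark 1** (Parameters and constants). Theorems 1 and 2 cover the full parameter ranges of [1] (Thms 5 and 6), including $p=1$, $p=\infty$, $q<1$ and integer $s$. Only the seminorm appears on the right. The constant $C$ is independent of $p$ and $q$, and depends on $\sigma$ only through $(r_\sigma,\nu_0,W)$.

As in [1] (Eq. (58)), the constant in (9) depends on the side lengths of the box, and $d$ enters through $\binom d{d_0}$, $\kappa$ and a volume factor. Inequality (7) holds for every $f\in L^p(\Omega)$, and its proof applies to any bounded open set satisfying (2). The univariate inverse estimate of [1] is a separate result and is not treated here.

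**Remark 2** (Order of the differences). The proofs in [1] use the orders $\rho=\lfloor s\rfloor+1$ and $\rho=r_\sigma+1$, and Definition 2 admits both. Some upper restriction on $\rho$ is necessary in a bound by the seminorm alone. For example, take the ReLU activation, $d=1$, $\rho=4$ and $f(x)=x^3$. The seminorm vanishes. However, $E_N^b(f)>0$, because the networks are piecewise quadratic with at most $N$ breakpoints.

**Remark 3** (Scalar coefficients). Our network uses polynomial factors $g_j$, as the definition of the class permits, whereas the one constructed in [1] uses constants. That form can also be recovered from Lemma 3 under the additional hypothesis $(A_4')$ of [1], that $\Lambda$ is the cardinal B-spline of order $W$.

In that case, Marsden's identity [3] (Ch. 5, § 3), applied in each variable, gives a linear functional $\gamma$ on $\mathbb P_{r-1}$ such that
$$P=\sum_jc_j(P)\Phi_j,\qquad c_j(P)=\gamma\big(P(\varepsilon(j+\cdot))\big).$$
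Take $P_j$ and $H$ from Lemma 3 with $2h$ in place of $h$. Given $x\in\Omega$, choose $i$ with $\Phi_i(x)\ne0$. Then
$$f(x)-\sum_{j\in J}c_j(P_j)\Phi_j(x)=(f-P_i)(x)+\sum_{j\in J}c_j(P_i-P_j)\Phi_j(x).$$
If $\Phi_j(x)\neq0$, then $|P_i-P_j|\le12\beta^2H$ on $\Omega\cap B(x,h)$. By (2), this set contains a ball of radius $h/(1+\lambda)$, and that ball lies within distance $2h$ of $\varepsilon j$.

After rescaling, equivalence of norms on $\mathbb P_{r-1}$ bounds $|c_j(P_i-P_j)|$ by a fixed multiple of $\int_{|y|\le1}H(x+hy)\,dy$. Minkowski's inequality then yields both theorems with $\nu'=1$, for different constants and thresholds.
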